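\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib,enumitem,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Exact Tail Exponent of Regret in\\ Optimistic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute exact, instance-dependent tail exponents for optimistic value iteration (UCBVI) with an anytime bonus proportional to $\sqrt{L(k)/n}$, where $L(k)$ grows like $k^\alpha$ with $0<\alpha<1$ or like $\ln^\gamma k$ with $\gamma>2$. The setting is a finite-horizon tabular Markov decision process with an arbitrary unknown transition kernel and Gaussian reward noise of any positive variance. We show that the probability of $n$ episodes with suboptimality at least $y$ is $\exp(-(\bar\kappa(y)+o(1))L(n))$, where $\bar\kappa(y)$ is the value of a finite-dimensional entropy minimization over flows. This gives the exact exponent of the regret tail for the polylogarithmic schedules, and for all $\alpha$ up to an explicit instance-dependent threshold. For the realized regret we prove a two-regime law, Gaussian and then Weibull, with exact constants and an explicit transition point. The results rest on a large deviation principle: on the exponential scale, the anytime algorithm can collect any data set that an adversary choosing the policies could collect, and at the same cost.
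\end{abstract}

\section{Introduction}

We study an optimistic agent that interacts for $K$ episodes with an unknown finite-horizon Markov decision process (MDP). The typical size of its regret $R_K$ is well understood, both in the worst case \citep{azar} and in terms of the gaps of the instance \citep{simchowitz}. In a rare run, however, the early data make a good policy look bad, and the agent follows a poor policy for a long time. The tail $\PP(R_K\ge x)$ measures this risk.

\citet{km} began the study of this tail for UCBVI. For a bonus of order $\sqrt{k^\alpha/n}$ in episode $k$, they proved an upper bound that is sub-Gaussian up to $x\approx K^{1/(2-\alpha)}$ and sub-Weibull beyond. \citet{leeoh} obtained sharper upper bounds for a wider family of bonuses. These bounds control the event that some confidence interval fails. They do not determine how likely a bad run actually is on a given MDP.

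For bandits, exact exponents are known \citep{fanglynn}. There the index of an arm depends only on its own samples, so the problem splits across arms. In an MDP, the index of an action depends on all counts and estimates downstream, and these depend on the order of all earlier decisions. One would therefore expect the exponent to be the value of a control problem with discontinuous dynamics. We show that for the anytime bonus of \citet{km}, any amount of Gaussian reward noise removes the dynamics from the answer. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove a local large deviation principle for the data collected by UCBVI (Theorem~\ref{thm:ldp}). Every data set that conserves flow occurs, at a cost equal to its relative entropy. The rate does not involve the algorithm.
\item We obtain the exact tail exponent of the number of $y$-suboptimal episodes, for every $y$, every $\alpha\in(0,1)$ and every transition kernel (Theorem~\ref{thm:count}).
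\item We obtain the exact tail exponent of the regret for polylogarithmic schedules and for $\alpha$ up to an explicit positive threshold. Above the threshold we determine it within a factor logarithmic in the ratio of the policy gaps (Theorem~\ref{thm:regret}).
\item We show that the two regimes of \citet{km} are the true behavior of the \emph{realized} regret, and we compute both constants and the transition point (Theorem~\ref{thm:realized}).
\item We show that knowing $K$ can raise the exponent of linear regret by a factor of order $H^2$, although the final bonus is the same (Proposition~\ref{prop:KD}).
\end{itemize}

To our knowledge, these are the first exact regret tail exponents for UCBVI beyond the bandit case.

\section{Related Work}

\paragraph{Regret tails in bandits.}
\citet{ams} and \citet{salomon} showed that the regret of UCB concentrates only polynomially and that anytime policies are at a disadvantage. \citet{fanglynn} computed exact tail exponents for KL-UCB and traced large regret to the underestimation of better arms. \citet{panda} extend this analysis to general reward classes. \citet{slzz} found the optimal order of the trade-off between expected regret and tail risk, for known and unknown horizons. The underestimation mechanism and the use of a change of measure come from this literature.

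\paragraph{Regret tails in MDPs.}
The closest works are \citet{km}, whose algorithm we analyze, and \citet{leeoh}, whose bounds hold at all confidence levels simultaneously and attain optimal trade-offs in order. The gap-dependent bound of \citet{leeoh} already has no $\sqrt K$ term. Both papers give finite-time upper bounds. Our results are asymptotic for a fixed MDP, and they identify the leading constant by matching upper and lower bounds on that MDP.

\paragraph{Large deviations and entropy programs.}
Programs that combine relative entropy with visit counts describe optimal expected regret \citep{graveslai}, with flow constraints in the episodic case \citep{tirinzoni}. Our program has similar ingredients, but describes the rare runs of one algorithm. \citet{wang} relate large deviations of counts and rewards under adaptive sampling in bandits. For processes with discontinuous dynamics, rate functions are in general only implicit \citep{dupuis}. The Gaussian-to-Weibull transition for sums of independent variables is due to \citet{nagaev}, and the rate in Theorem~\ref{thm:realized} has the same form.

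\section{Problem Formulation}

The states are partitioned into stages $h=0,\dots,H-1$, followed by one terminal state at which all value functions vanish. Stage $0$ consists of the initial state $s_0$. There are $S$ states in total, each nonterminal state has a finite nonempty action set, and $\Z$ is the set of state--action pairs. Playing $z\in\Z$ yields a reward with law $\mathcal N(r_z,\sigma^2)$ and, independently, a state of the next stage with law $P_z$. The means $r_z\in[0,1]$ and the laws $P_z$ are unknown, and $\sigma>0$. We write $pV=\sum_{s}p(s)V(s)$.

Policies are deterministic and Markov. A policy $\pi$ has value function $V^\pi$ and gap $\Delta(\pi)=V^*(s_0)-V^\pi(s_0)$, and $\Z(\pi)$ is the set of pairs that it plays with positive probability. We assume that some policy is suboptimal, and let $\Dmin$ and $\Dmax$ be the smallest and largest positive gaps. If $\pi^k$ is the policy in episode $k$ and $Y_k$ is the total reward it collects, put
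\[
R_K=\sum_{k<K}\Delta(\pi^k),\qquad
\widehat R_K=\sum_{k<K}\big(V^*(s_0)-Y_k\big),\qquad
N_K(y)=\#\{k<K:\Delta(\pi^k)\ge y\}.
\]
These are the regret, the realized regret, and the number of $y$-suboptimal episodes. The MDP is fixed in all limits, and $a\ll b$ means $a/b\to0$.

\section{Main Results}

\subsection{The algorithm and the data it collects}

Fix $\lambda\ge0$ and $\mu>0$. The exploration schedule is either
\[
L(k)=\lambda+\mu(k+1)^\alpha\quad(0<\alpha<1)
\qquad\text{or}\qquad
L(k)=\lambda+\mu\ln^\gamma(k+2)\quad(\gamma>2).
\]
In the second case we set $\alpha=0$. In both cases $\ln k\ll L(k)\ll k$, and $L(tk)/L(k)\to t^\alpha$ locally uniformly in $t>0$. Moreover,
\begin{equation}\label{eq:clock}
\sqrt{L(tk)}-\sqrt{L(t'k)}\to\infty\quad\text{as }k\to\infty,\qquad\text{for all }t>t'>0.
\end{equation}
Fix bonus constants $c_z>0$ and a cap $B(s)=\beta(H-h)$ for states $s$ at stage $h$, where $\beta\ge1$.

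\begin{algorithm}[ht]
\caption{Anytime optimistic value iteration}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Let $n_z^k$, $\hat r_z^k$, $\hat P_z^k$ be the count, mean reward and empirical transition law of each pair $z$.
\STATE Compute backward over the stages, with $U^k(z)=\infty$ if $n_z^k=0$:
\[
U^k(z)=\hat r^k_z+\hat P^k_zV^k+c_z\sqrt{L(k)/n_z^k},\qquad V^k(s)=\min\{B(s),\max_aU^k(s,a)\}.
\]
\STATE Play one episode with $\pi^k(s)\in\arg\max_aU^k(s,a)$, breaking ties by any fixed rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the $K$-independent algorithm of \citet{km}, with estimated rewards and general constants $c_z$ and $\beta$.

We exclude one kind of tie caused by the cap. A \emph{stopped policy} follows a policy until it enters a state $s$ of a prescribed set, where it collects $B(s)$ and ends. We assume throughout:
\begin{itemize}
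\item[(G)] No stopped policy that stops with positive probability has the same expected return as an ordinary policy.
\end{itemize}
The expected return of such a stopped policy is linear in $(r,\beta)$, with a positive coefficient on $\beta$. Hence every MDP satisfies (G) for all but finitely many $\beta$. For $\beta=1$, every kernel satisfies (G) for all $r$ outside finitely many hyperplanes.

A \emph{data set} is a collection $D=(n_z,\rho_z,p_z)_{z\in\Z}$ of counts $n_z\in[0,\infty]$, real numbers $\rho_z$, and probability vectors $p_z$ supported within the support of $P_z$. We require that $(\rho_z,p_z)=(r_z,P_z)$ whenever $n_z=\infty$, and that
\begin{equation}\label{eq:flow}
\sum_an_{s,a}=\sum_zn_z\,p_z(s)\qquad\text{for every nonterminal }s\ne s_0,
\end{equation}
with $\infty\cdot0=0$. It is \emph{finite} if all counts are finite. Its \emph{cost} is
\[
I(D)=\sum_zn_z\,i_z(\rho_z,p_z),\qquad i_z(\rho,p)=\frac{(\rho-r_z)^2}{2\sigma^2}+\KL(p\,\|\,P_z).
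\]
Its optimistic values, with $1/\sqrt0=\infty$, are
\[
U^D(z)=\rho_z+p_zV^D+c_z/\sqrt{n_z},\qquad V^D(s)=\min\{B(s),\max_aU^D(s,a)\}.
\]

Let $D$ be finite, with $T=\sum_an_{s_0,a}>0$. Let $\mathcal E_m(D,\eta)$ be the event that, at $k=\lceil Tm\rceil$, we have $|n^k_z/m-n_z|\le\eta$ for all $z$, and $|\hat r^k_z-\rho_z|+\|\hat P_z^k-p_z\|_1\le\eta$ for all $z$ with $n_z>0$.

\begin{theorem}\label{thm:ldp}
For every such $D$ and every $\eta>0$,
\[
\liminf_{m\to\infty}\frac1m\ln\PP\big(\mathcal E_m(D,\eta)\big)\ge-I(D).
\]
Moreover, $\lim_{\eta\to0}\limsup_{m\to\infty}\frac1m\ln\PP(\mathcal E_m(D,\eta))=-I(D)$.
\end{theorem}

The counts in $D$ need have no relation to the values of the actions. For instance, the algorithm spends half of its episodes on the worst policy, while estimating that policy correctly, with a probability that is not exponentially small.

\subsection{Exact tail exponents}

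Call $D$ a \emph{trap} for $\pi$ if $n_z=\infty$ for all $z\in\Z(\pi)$ and $V^D(s_0)\le V^\pi(s_0)$. In a trap the policy $\pi$ is known exactly, and nothing looks better even with the bonuses. Define
\begin{equation}\label{eq:kappa}
\kappa(\pi)=\inf\{I(D):D\text{ is a trap for }\pi\},\qquad
\bar\kappa(y)=\min_{\Delta(\pi)\ge y}\kappa(\pi),\qquad
\Gamma_\alpha=\min_{\Delta(\pi)>0}\frac{\kappa(\pi)}{\Delta(\pi)^\alpha}.
\end{equation}
Each $\kappa(\pi)$ is finite: at the states that $\pi$ reaches, give every other action count $1$ and a very negative reward, and route the resulting flow arbitrarily. Writing $h(z)$ for the stage of $z$, Lemma~\ref{lem:optimism} shows that every suboptimal policy has
\[
\kappa(\pi)\ge w\coloneqq\min_z\frac{c_z^2}{2\sigma^2+(H-h(z)-1)^2/2}>0 .
\]

\begin{theorem}\label{thm:count}
Fix $y\in(0,\Dmax]$, and let $n=n_K$ satisfy $n\gg L(K)$ and $\limsup n/K<1$. Then
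\[
\PP\big(N_K(y)\ge n\big)=\exp\big(-(\bar\kappa(y)+o(1))L(n)\big).
\]
\end{theorem}

The constant $w$ is what one obtains from the failure of a single confidence interval. It is the counterpart of the constant $2$ in the term $\exp(-2\mu K^{\gamma\alpha})$ of \citet[Theorem~1]{km}, in their notation. The true exponent accounts for all the estimates that must be wrong together, and for the bonuses along the routes to them.

The program \eqref{eq:kappa} separates when $\pi$ reaches every state. By (G) we then have $V^\pi(s)<B(s)$ at every nonterminal $s$, so a trap must have $V^D=V^\pi$. Also, \eqref{eq:flow} holds automatically. Optimizing each pair on its own gives
\[
\kappa(\pi)=\sum_{z=(s,a):\ r_z+P_zV^\pi>V^\pi(s)}\ \inf_{u<V^\pi(s)}\frac{c_z^2\,\Lambda^*_z(u)}{(V^\pi(s)-u)^2},
\qquad \Lambda_z^*(u)=\min_{\rho+pV^\pi=u}i_z(\rho,p).
\]
This has the form of the bandit exponents of \citet{fanglynn}. For sparse kernels the pairs are coupled.

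\begin{theorem}\label{thm:regret}
Let $x=x_K$ satisfy $L(K)\ll x\le\Dmin K/2$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If
\begin{equation}\label{eq:single}
\Gamma_\alpha\Dmax^\alpha\le\Gamma_0+w,
\end{equation}
then
\[
\PP(R_K\ge x)=\exp\big(-(\Gamma_\alpha+o(1))L(x)\big).
\]
\item For every $\alpha\in[0,1)$,
\[
\frac{\Gamma_\alpha-o(1)}{(1+\ln(\Dmax/\Dmin))^\alpha}\le\frac{-\ln\PP(R_K\ge x)}{L(x)}\le\Gamma_\alpha+o(1).
\]
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:single} is continuous and nondecreasing in $\alpha$, and equals $\Gamma_0$ at $\alpha=0$. So on every MDP, part (a) covers the polylogarithmic schedules and a nonempty interval of positive $\alpha$. It covers all $\alpha$ if the cheapest trap belongs to a worst policy.

\begin{cor}\label{cor:stairs}
For a polylogarithmic schedule and any $y\in(0,\Dmax)$ that is not the gap of a policy, $\PP(R_K\ge yK)=\exp(-(\bar\kappa(y)+o(1))L(K))$.
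\end{cor}
\begin{proof}[Proof of Corollary \ref{cor:stairs}]
For a small constant $\eta>0$,
\[
\{N_K(y)\ge(1-\eta)K\}\subseteq\{R_K\ge yK\}\subseteq\{N_K(y)\ge\eta K\}.
\]
Apply Theorem~\ref{thm:count} to both sides.
\end{proof}

\subsection{Two regimes for the realized regret}

By Theorem~\ref{thm:regret}, $R_K$ has no Gaussian regime in the range $x\gg L(K)$. The realized regret does have one.

\begin{theorem}\label{thm:realized}
Let $\alpha\in(0,1)$ satisfy \eqref{eq:single}. Suppose that the optimal policy is unique on the states it reaches, and let $v$ be the variance of its total reward in one episode. If $\max\{\sqrt K,K^\alpha\}\ll x\ll K$, then
\[
-\ln\PP(\widehat R_K\ge x)=(1+o(1))\,\Psi_K(x),\qquad
\Psi_K(x)=\min_{0\le u\le x}\Big\{\Gamma_\alpha\mu\,u^\alpha+\frac{(x-u)^2}{2vK}\Big\}.
\]
\end{theorem}

Here $u$ is the part of the loss caused by a trap. The choice $u=0$ is optimal exactly when $2\Gamma_\alpha\mu vKx^{\alpha-2}\ge\max_{\theta\in[0,1]}\theta^{1-\alpha}(2-\theta)$, that is, when
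\[
x\le x^*_K=(2-\alpha)\big[(2-2\alpha)^{\alpha-1}\,\Gamma_\alpha\mu vK\big]^{1/(2-\alpha)}.
\]
Up to $x_K^*$ the exponent is the same as for an agent that knows the optimal policy. At $x_K^*$ the minimizing share $u/x$ jumps from $0$ to $(2-2\alpha)/(2-\alpha)$. For $x\gg x_K^*$ the tail is Weibull with the constant of Theorem~\ref{thm:regret}.

\subsection{Comparison with the $K$-dependent bonus}

The $K$-dependent algorithm uses $L(K)$ in place of $L(k)$ in every episode. For both schedules, the exponent of linear regret has order $L(K)$ in the bounds of \citet{km}. The true constants can be far apart.

\begin{prop}\label{prop:KD}
For every $H\ge14$ there is an MDP with horizon $H$ and $\sigma=1/H$ such that, with $c_z\equiv1$, $\beta=1$ and $K$ large,
\[
\PP(R_K\ge K/16)\ \begin{cases}\ge\exp(-12L(K))&\text{for Algorithm~\ref{alg}},\\ \le\exp(-H^2L(K)/100)&\text{for the $K$-dependent algorithm}.\end{cases}
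\]
\end{prop}

\paragraph{Scope.}
Our lower bounds on probabilities use \eqref{eq:clock} and the fact that reward estimates are unbounded below. We do not claim them for $L(k)=\ln k$, for noiseless rewards, or for estimates clipped at zero. When \eqref{eq:single} fails, our argument does not exclude that a succession of traps is cheaper than a single one, and we leave the exact constant for $R_K$ open in that case.

\section{Proof sketch}

\paragraph{A long mistake requires a trap.}
Apart from $O(L(K))$ episodes, the policy being played has been sampled so often that its own bonuses are negligible. The data, with counts divided by $L(k)$, are then nearly a trap for that policy. Their cost is therefore at least about $\kappa(\pi^k)L(k)$, and data of cost $t$ have probability about $e^{-t}$ at most.

\paragraph{Every flow is a sequence of greedy policies.}
For the converse we must make the algorithm collect a prescribed data set. Take the best policy within the support of the target flow, subtract as much of it as possible, and repeat. Read backward, this writes the flow as a sum of policies that are optimal for an increasing sequence of action sets.

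\paragraph{Actions can be released on schedule.}
Suppose that the first reward of $z$ is about $-c_z\sqrt{L(\tau)}$. By \eqref{eq:clock}, its index is very negative until shortly before episode $\tau$ and very positive shortly after. An opposite outlier in the second reward removes all trace of the first. Two samples per pair thus lead the algorithm through the required action sets.

\paragraph{Steering is cheap.}
A trap that lasts $n$ episodes needs only $O(L(n))$ samples. These can be collected in the first $O(L(n))$ episodes, while the bonus is still small. The outliers then cost $O(L(L(n)))=o(L(n))$.

\section{Proof Analysis}

We generate the MDP from independent i.i.d.\ streams of samples, one for each pair. Let $J_z(j)$ be $j$ times the value of $i_z$ at the empirical mean and empirical transition law of the first $j$ samples of $z$, with $J_z(0)=0$. Put
\begin{equation}\label{eq:G}
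G_z=\sup_{j\ge0}\big[J_z(j)-(2S+4)\ln(j+1)\big]\ge0,\qquad G=\sum_zG_z .
\end{equation}
Thus $J_z(n_z^k)\le G_z+O(\ln(k+1))$. Lemmas~\ref{lem:G}--\ref{lem:settled} are stated and proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:ldp}}

By continuity of $i_z$, the event $\mathcal E_m(D,\eta)$ implies $G\ge m(I(D)-\delta_\eta)-O(\ln m)$, where $\delta_\eta\to0$ as $\eta\to0$. Lemma~\ref{lem:G} gives the upper bound. We now prove the lower bound.

\paragraph{Step 1: removing ties.}
Call $A\subseteq\Z$ \emph{complete} if it contains an action at every nonterminal state. For such a set, define
\[
U_A(z)=\rho_z+p_zV_A,\qquad V_A(s)=\min\Big\{B(s),\max_{a:(s,a)\in A}U_A(s,a)\Big\}.
\]
The difference $U_A(s,a)-U_A(s,a')$ equals $\rho_{s,a}-\rho_{s,a'}$ plus a function of the rewards at later stages. So for Lebesgue-almost every $\rho$, all these maxima have unique maximizers. Since $I$ is continuous in $\rho$ and $\eta$ is arbitrary, we may assume that this holds. Let $\pi_A$ be the maximizing policy.

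\paragraph{Step 2: decomposing the flow.}
Let $d^\pi_z$ be the probability that $\pi$ plays $z$ under the kernel $p$. We claim that there are complete sets $A_1\subseteq\dots\subseteq A_\nu$ and numbers $\theta_i>0$ with
\begin{equation}\label{eq:peel}
n=\sum_{i=1}^\nu\theta_i\,d^{\pi_{A_i}}.
\end{equation}
We maintain a nonnegative vector $f$ satisfying \eqref{eq:flow} and a complete set $A$. The invariant is that, at every state with positive $f$-mass, the actions in $A$ are exactly those with $f_z>0$. Start with $f=n$, and include in $A$ all actions at states of zero mass.

Suppose that $s_0$ has positive mass. By \eqref{eq:flow} and forward induction, $d^{\pi_A}$ is supported within the support of $f$. Subtract from $f$ the largest multiple of $d^{\pi_A}$ that keeps it nonnegative. At the states that still have positive mass, delete from $A$ the actions whose mass has become zero. The invariant is preserved and the support of $f$ shrinks strictly. Eventually $s_0$ has zero mass, and then $f=0$ by \eqref{eq:flow}. Listing the steps in reverse order gives \eqref{eq:peel}.

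\paragraph{Step 3: the tilted law.}
Put $t_i=\theta_1+\dots+\theta_{i-1}$, so that $t_1=0$ and $t_{\nu+1}=T$. Let $\tau_z=t_i$ for $z\in A_i\setminus A_{i-1}$ with $i\ge2$, and let $\tau_z=2T$ for $z\notin A_\nu$. Set $\phi_z=0$ on $A_1$, and $\phi_z=c_z\sqrt{L(\tau_zm)}$ otherwise. Under the law $\QQ$, the $j$th sample of $z$ has a next state drawn from $p_z$ and the reward
\[
\rho_z+\sigma\xi_{z,j}-\phi_z\mathbf 1\{j=1\}+\phi_z\mathbf 1\{j=2\},
\]
where the $\xi_{z,j}$ are independent standard normal variables. We use the same $\xi_{z,j}$ and the same next states for all $m$. Their empirical averages converge almost surely, and in particular are bounded. The offset $\phi_z$ affects $\hat r_z^k$ only when $n_z^k=1$.

\paragraph{Step 4: the algorithm follows the decomposition.}
Fix $0<\eps<\min_i\theta_i/2$, and consider an episode $k\in[(t_i+\eps)m,(t_{i+1}-\eps)m]$. The following estimates hold $\QQ$-almost surely as $m\to\infty$, uniformly in $k$.

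First, every state has an action in $A_1$, which carries no offset. By backward induction, the indices of these actions and all values of the algorithm are at least $-O(1)$ in every episode.

Second, each $z\notin A_i$ has been played at most once. Indeed $k\le(\tau_z-\eps)m$. Up to that time, whenever its count is $1$, its index is at most
\[
O(1)+c_z\big(\sqrt{L((\tau_z-\eps)m)}-\sqrt{L(\tau_zm)}\big),
\]
which tends to $-\infty$ by \eqref{eq:clock}.

Third,
\begin{equation}\label{eq:opt}
U^k(z)\ge U_{A_i}(z)-o(1)\quad\text{for }z\in A_i,\qquad V^k\ge V_{A_i}-o(1).
\end{equation}
We check this by backward induction. If $n_z^k=0$, the index is infinite. If $n^k_z=1$ and $z\notin A_1$, it tends to $\infty$ by \eqref{eq:clock}, because $k\ge(\tau_z+\eps)m$. In all other cases there is no offset. If then $n_z^k\le\sqrt{L(\eps m)}$, the bonus tends to $\infty$. If $n_z^k$ is larger, the estimates are within $o(1)$ of $(\rho_z,p_z)$ and the induction hypothesis applies.

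Let $j_m=\sqrt{mL(Tm)}$, so that $L(Tm)\ll j_m\ll m$. Suppose that every pair reached by $\pi^k$ under $p$ has count at least $j_m$. These pairs lie in $A_i$, their bonuses are $o(1)$, and their estimates are accurate to $o(1)$. We show by backward induction that $\pi^k(s)=\pi_{A_i}(s)$ and $V^k(s)=V_{A_i}(s)+o(1)$ at every reached state $s$. The induction hypothesis, the greedy choice and \eqref{eq:opt} give
\[
U_{A_i}(s,\pi^k(s))+o(1)=U^k(s,\pi^k(s))\ge U^k(s,\pi_{A_i}(s))\ge U_{A_i}(s,\pi_{A_i}(s))-o(1).
\]
Both claims follow because the maximizer is unique. Hence $d^{\pi^k}=d^{\pi_{A_i}}$.

By Lemma~\ref{lem:unsettled} for the kernel $p$, the supposition fails in only $o(m)$ episodes, in $\QQ$-probability. Also, $n^k-\sum_{l<k}d^{\pi^l}$ is a martingale with bounded increments. Since $\eps$ is arbitrary, \eqref{eq:peel} gives $n^{\lceil Tm\rceil}/m\to n$ in $\QQ$-probability. The estimates of pairs with $n_z>0$ then converge too, so $\QQ(\mathcal E_m(D,\eta))\to1$.

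\paragraph{Step 5: changing the measure.}
Restrict $\PP$ and $\QQ$ to the first $\lceil Tm\rceil$ episodes. The chain rule and bounded convergence give
\[
\KL(\QQ\,\|\,\PP)\le\sum_z\E_\QQ\big[n_z^{\lceil Tm\rceil}\big]\,i_z(\rho_z,p_z)+O\big(1+\max_z\phi_z^2\big)=mI(D)+o(m),
\]
since $\phi_z^2=O(L(2Tm))=o(m)$. By data processing, $\QQ(\mathcal E)\ln(1/\PP(\mathcal E))\le\KL(\QQ\,\|\,\PP)+\ln2$ for every event $\mathcal E$. Take $\mathcal E=\mathcal E_m(D,\eta)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:count}}

\paragraph{A good event.}
We set up this event for use in the later proofs as well. Let $L(K)\ll x=O(K)$ and $g>0$. Let $\delta>0$ be smaller than $1/4$, than $w/4$, and than every positive difference between policy gaps. Take $M$ from Lemma~\ref{lem:settled} with $C=g\delta^{-\alpha}+1$.

Call episode $k<K$ \emph{settled} if $n_z^k\ge ML(K)$ for all $z\in\Z(\pi^k)$. Call it \emph{late} if it is settled and $k\ge\delta x$. Let
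\[
\mathcal G=\{G\le gL(x)\}\cap\{\text{at most $\delta x$ episodes are unsettled}\}.
\]
Since $x\gg L(K)$ and $x\gg L(x)$, Lemmas~\ref{lem:G} and~\ref{lem:unsettled} give
\begin{equation}\label{eq:bad}
\PP(\mathcal G^{\mathrm c})\le\exp\big(-(g-o(1))L(x)\big).
\end{equation}

The collection $D^k=(n^k/L(k),\hat r^k,\hat P^k)$ is a finite data set, and $V^{D^k}=V^k$. On $\mathcal G$, for large $K$, every late episode has $I(D^k)\le C$. Apply Lemma~\ref{lem:settled} and then Lemma~\ref{lem:optimism} to $D^k$, and use $\ln k\ll L(k)$. For every late episode $k$ we obtain
\begin{align}
\sum_{z\notin\Z(\pi^k)}G_z&\ge(\kappa(\pi^k)-2\delta)L(k),\label{eq:A}\\
\sum_{z\in\Z(\pi)}G_z&\ge(w-\delta)L(k)\qquad\text{whenever }\Delta(\pi)<\Delta(\pi^k).\label{eq:B}
\end{align}

\paragraph{Upper bound.}
Take $x=n$ and $g<\bar\kappa(y)$. On $\mathcal G\cap\{N_K(y)\ge n\}$ there is a settled episode $k\ge(1-\delta)n-1$ with $\Delta(\pi^k)\ge y$. Then \eqref{eq:A} gives $(\bar\kappa(y)-2\delta)(1-\delta)^\alpha\le g+o(1)$, which is false for small $\delta$ and large $K$. So the intersection is empty. Apply \eqref{eq:bad} and let $g\uparrow\bar\kappa(y)$.

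\paragraph{Lower bound: building the trap.}
Fix $\pi$ with $\Delta(\pi)\ge y$, a small $\delta>0$, and a trap $D$ for $\pi$ with $I(D)\le\kappa(\pi)+\delta$. Let $W=\{z:n_z=\infty\}$, and let $S_W$ be the set of states with an action in $W$. By \eqref{eq:flow}, pairs in $W$ lead only to $S_W$ or to the terminal state. Conversely, each state of $S_W\setminus\{s_0\}$ is a possible successor of a pair in $W$.

We turn $D$ into a finite data set $\tilde D$. Lower $\rho_z$ by $\eps$ for all $z\notin W$, where $\eps>0$ is so small that the cost is at most $\kappa(\pi)+2\delta$. Then place mass $T$ at $s_0$ and move forward through the stages. At each state of $S_W$, keep the counts outside $W$ and split the remaining inflow equally among the actions in $W$. This preserves \eqref{eq:flow} and the cost, and all counts in $W$ tend to infinity with $T$. Given $\eta\in(0,1)$, to be chosen below, take $T$ so large that these counts exceed $2/\eta^2$.

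Let $m=L((1+\delta)n)$ and $k_1=\lceil Tm\rceil=o(n)$. Consider the event that $\mathcal E_m(\tilde D,\eta)$ holds and that, from episode $k_1$ on, the estimates of all pairs in $W$ stay within $2\eta$ of the truth. These pairs already have at least $m/\eta^2$ samples at episode $k_1$. By the strong law of large numbers, the second requirement therefore has conditional probability tending to one. By Theorem~\ref{thm:ldp}, the event has probability at least
\begin{equation}\label{eq:lowerprob}
\exp\big(-(\kappa(\pi)+2\delta+o(1))(1+\delta)^\alpha L(n)\big).
\end{equation}

\paragraph{Lower bound: the trap holds.}
On this event, we show by induction on $k\in[k_1,(1+\delta)n)$ that $\Z(\pi^k)\subseteq W$ and $\Delta(\pi^k)\ge\Delta(\pi)$. Below, the constants in $O(\eta)$ depend on $D$ but not on $T$.

By the induction hypothesis, the data outside $W$ have not changed since episode $k_1$. Also $L(k)\le m$. Backward induction over the stages gives
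\begin{equation}\label{eq:compare}
V^k\le V^D+O(\eta),\qquad U^k(z)\le U^D(z)-\eps+O(\eta)\quad\text{if }0<n_z<\infty .
\end{equation}
At a state that has a pair with $n_z=0$, the first inequality holds because $V^D(s)=B(s)$. On $S_W$ we have $-O(\eta)\le V^k\le B$, so $U^k(z)=r_z+P_zV^k+O(\eta)$ for $z\in W$. Since $\Z(\pi)\subseteq W$, it follows that $V^k(s_0)\ge V^\pi(s_0)-O(\eta)$.

Run $\pi^k$ in the true MDP until the first state $\bar s$ that is terminal, or has $V^D(\bar s)=B(\bar s)$, or has $(\bar s,\pi^k(\bar s))\notin W$. Let $X$ be the sum of the mean rewards collected before $\bar s$. At each earlier state $s$, the pair $z=(s,\pi^k(s))$ satisfies
\[
V^k(s)\le r_z+P_zV^k+O(\eta),\qquad V^D(s)\ge r_z+P_zV^D.
\]
Taking expectations over this run,
\begin{equation}\label{eq:sandwich}
V^\pi(s_0)-O(\eta)\le\E[X+V^k(\bar s)],\qquad\E[X+V^D(\bar s)]\le V^D(s_0)\le V^\pi(s_0).
\end{equation}

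Suppose that $\bar s$ is nonterminal and $V^D(\bar s)<B(\bar s)$. Then the pair $(\bar s,\pi^k(\bar s))$ has a finite positive count in $D$, so \eqref{eq:compare} gives $V^k(\bar s)\le V^D(\bar s)-\eps+O(\eta)$. Positive trajectory probabilities are bounded below. For small $\eta$, \eqref{eq:compare} and \eqref{eq:sandwich} therefore show that this case has probability zero.

Consequently $\E[X+V^D(\bar s)]$ is the expected return of a stopped policy, and it lies within $O(\eta)$ of $V^\pi(s_0)$. There are finitely many stopped policies. For small $\eta$, (G) thus forces $\bar s$ to be terminal almost surely. Hence $\Z(\pi^k)\subseteq W$ and $V^{\pi^k}(s_0)=\E[X]\le V^\pi(s_0)$, which completes the induction.

For small $\delta$ and large $K$ we have $(1+\delta)n\le K$, so $N_K(y)\ge(1+\delta)n-k_1\ge n$. Let $\delta\to0$ in \eqref{eq:lowerprob} and minimize over $\pi$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:regret}}

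For every suboptimal $\pi$ we have $R_K\ge\Delta(\pi)N_K(\Delta(\pi))$. Theorem~\ref{thm:count} with $n=x/\Delta(\pi)$ therefore gives $-\ln\PP(R_K\ge x)\le(\Gamma_\alpha+o(1))L(x)$. If $\alpha=0$, the reverse inequality follows from $R_K\le\Dmax N_K(\Dmin)$ and Theorem~\ref{thm:count}.

Now let $\alpha>0$, and let $g$ be smaller than the claimed lower bound on the exponent. By \eqref{eq:bad}, it suffices to show that $R_K<x$ on $\mathcal G$ for small $\delta$ and large $K$. Episodes that are not late contribute $O(\delta x)$ to the regret. By \eqref{eq:A} and $\kappa\ge w$, each late suboptimal episode $k=tx$ has $t$ bounded by a constant independent of $\delta$. Hence $L(k)=(t^\alpha+o(1))L(x)$ uniformly over these episodes. We may assume that there is at least one of them.

\paragraph{Part (a).}
Let $k=tx$ be the last late suboptimal episode, and let $\pi$ be its policy. Let $k'=t'x$ be the last late episode whose gap exceeds $\Delta(\pi)$, with $t'=0$ if there is none. Then $t'\le t$ and
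\begin{equation}\label{eq:twostage}
R_K/x\le\Delta(\pi)\,t+(\Dmax-\Delta(\pi))\,t'+O(\delta).
\end{equation}
Apply \eqref{eq:A} at $k$ and, if $t'>0$, apply \eqref{eq:B} at $k'$. The first sum is over pairs outside $\Z(\pi)$ and the second is over pairs inside it, so the two costs add:
\[
\kappa(\pi)\,t^\alpha+w\,(t')^\alpha\le g',\qquad g'=g+O(\delta).
\]
In the variables $(t^\alpha,(t')^\alpha)$, this constraint and $0\le t'\le t$ describe a triangle, on which the right side of \eqref{eq:twostage} is convex. Evaluating it at the vertices gives
\[
\frac{R_K}{x}\le\max\Big\{\Delta(\pi)\Big(\frac{g'}{\kappa(\pi)}\Big)^{1/\alpha},\ \Dmax\Big(\frac{g'}{\kappa(\pi)+w}\Big)^{1/\alpha}\Big\}+O(\delta)\le\Big(\frac{g'}{\Gamma_\alpha}\Big)^{1/\alpha}+O(\delta).
\]
The last step uses the definition of $\Gamma_\alpha$, the bound $\kappa(\pi)\ge\Gamma_0$, and \eqref{eq:single}. Since $g<\Gamma_\alpha$, the right side is below $1$ for small $\delta$.

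\paragraph{Part (b).}
By \eqref{eq:A}, every late suboptimal episode $k=tx$ has $\kappa(\pi^k)t^\alpha\le g'=g+O(\delta)$. With $b=(g'/\Gamma_\alpha)^{1/\alpha}$, this gives $\Dmin\le\Delta(\pi^k)\le b/t$. Therefore
\[
\frac{R_K}{x}\le\int_0^{b/\Dmin}\min\{\Dmax,b/t\}\,dt+O(\delta)=b\Big(1+\ln\frac{\Dmax}{\Dmin}\Big)+O(\delta).
\]
By the choice of $g$, this is below $1$ for small $\delta$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:realized}}

\paragraph{Reduction to an independent sum.}
Use $\mathcal G$ with $g=4\Gamma_\alpha$. By \eqref{eq:A}, there is a constant $C_1\ge\max\{1,4/\Dmin\}$, independent of $\delta$, such that on $\mathcal G$ no settled episode from $k_*=\lceil C_1x\rceil$ on is suboptimal. Thus at most $\delta x$ episodes from $k_*$ on are suboptimal. Note that $k_*=o(K)$.

List the values $V^*(s_0)-Y_k$ of the optimal episodes $k\in[k_*,K)$, and extend the list by independent copies. Each policy is chosen before its episode, and the optimal policy is unique on the states it reaches. So the list is i.i.d., centered, of variance $v$, and independent of the first $k_*$ episodes. Let $\Xi$ be the sum of its first $K-k_*$ terms.

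On $\mathcal G$, the difference $\widehat R_K-R_{k_*}-\Xi$ consists of three parts: the martingale $\widehat R_{k_*}-R_{k_*}$, the realized regret of at most $\delta x$ later suboptimal episodes, and the negative of at most $\delta x$ final terms of $\Xi$. After centering, each part is a partial sum of $O(x)$ sub-Gaussian martingale differences, reading the third part backward. By the maximal Azuma inequality, each exceeds $\delta x$ in absolute value with probability $e^{-\Omega(x)}$. With \eqref{eq:bad}, this gives
\begin{equation}\label{eq:couple}
\PP\big(|\widehat R_K-R_{k_*}-\Xi|>(H+3)\delta x\big)\le\exp\big(-(4\Gamma_\alpha-o(1))L(x)\big).
\end{equation}

\paragraph{The tail of the sum.}
For fixed $\theta\in(0,2]$, Theorem~\ref{thm:regret}(a) with horizon $k_*$ gives
\[
-\ln\PP(R_{k_*}\ge\theta x)=(1+o(1))\Gamma_\alpha\mu(\theta x)^\alpha .
\]
The terms of $\Xi$ have a finite moment generating function, and $\sqrt K\ll x\ll K$. The moderate deviation theorem \citep[Theorem~3.7.1]{dz} therefore gives
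\[
-\ln\PP(\Xi\ge\theta x)=(1+o(1))\frac{(\theta x)^2}{2vK}.
\]
Also $R_{k_*}\ge0$ and $\PP(\Xi\ge0)\to1/2$. Note that $\Psi_K(x)\to\infty$, and that for all $u>0$,
\begin{equation}\label{eq:scale}
\Psi_K(u)\le\Psi_K(tu)\le t^2\Psi_K(u)\qquad\text{for }t\ge1.
\end{equation}

Fix $t\in[1/2,2]$, put $x'=tx$, and fix an integer $\nu\ge2$. By independence,
\begin{align*}
\PP(R_{k_*}+\Xi\ge x')&\le\PP\Big(R_{k_*}\ge\frac{\nu-1}{\nu}x'\Big)+\sum_{j=0}^{\nu-2}\PP\Big(R_{k_*}\ge\frac j\nu x'\Big)\PP\Big(\Xi\ge\frac{\nu-j-1}{\nu}x'\Big)\\
&\le\nu\exp\big(-(1-o(1))\Psi_K((1-1/\nu)x')\big).
\end{align*}
Conversely, $\PP(R_{k_*}+\Xi\ge x')\ge\PP(R_{k_*}\ge\theta x')\,\PP(\Xi\ge(1-\theta)x')$ for each $\theta\in[0,1]$. Pass to any subsequence along which the ratio of $x^\alpha$ to $x^2/K$ converges in $[0,\infty]$. Take $\theta=1$ if the limit is $0$, take $\theta=0$ if it is $\infty$, and take a minimizer of the limiting problem otherwise. In each case the product is $\exp(-(1+o(1))\Psi_K(x'))$.

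Letting $\nu\to\infty$ and using \eqref{eq:scale}, we get $-\ln\PP(R_{k_*}+\Xi\ge x')=(1+o(1))\Psi_K(x')$. Since $\Psi_K(x')\le2\Gamma_\alpha L(x)$, the probability in \eqref{eq:couple} is negligible in comparison. Take $t=1\pm(H+3)\delta$, use \eqref{eq:scale}, and let $\delta\to0$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:KD}}

At $s_0$, the action \emph{safe} has mean reward $1/2$ and is followed by single-action states of mean reward $0$. The action \emph{enter} begins a deterministic corridor of $H-2$ pairs of mean reward $0$, which ends at a junction with two actions. The action \emph{gamble} has mean reward $1/4$ and leads to the states \emph{good} and \emph{bad} with equal probability. These are at the last stage, and each has one action, with mean rewards $3/4$ and $0$ respectively. The action \emph{quit} has mean reward $0$ and leads to \emph{bad}. The three policies have values $1/2$, $5/8$ and $0$. Every stopped policy that can stop has expected return at least $3/4$, so (G) holds.

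\paragraph{Anytime bonus.}
Give infinite counts to the pairs of the safe and quit policies. Give \emph{gamble} count $16$, with its true mean reward and all transitions going to \emph{bad}, and give \emph{good} count $0$. Then $U^D(\text{gamble})=1/2$. This is a trap for the safe policy, of cost $16\ln2<12$. Apply Theorem~\ref{thm:count} with $y=1/8$ and $n=K/2$.

\paragraph{$K$-dependent bonus.}
Put $\ell=L(K)$. By Lemma~\ref{lem:G}, outside an event of probability $\exp(-(H^2/80-o(1))\ell)$ we have $J_z(j)\le H^2\ell/80$ for all $z$ and all $j\le K$. Since $\sigma=1/H$, every reward estimate is then accurate to within half its bonus.

Let $\hat q$ be the empirical probability that \emph{gamble} leads to \emph{good}. Then $U^k(\text{gamble})\ge1/4+3\hat q/4$ and $U^k(\text{quit})\le3\sqrt{\ell/n^k_{\rm quit}}$. So \emph{quit} is played at most $145\ell$ times.

Take $M$ large and consider a settled episode. It cannot use the quit policy. If it uses the safe policy, then $U^k(\text{enter})\le U^k(\text{safe})\le9/16$. No cap is then active in the corridor or at the junction, so
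\[
\frac{H-2}{2}\sqrt{\ell/n^k_{\rm enter}}+\frac14+\frac34\hat q\le\frac9{16}.
\]
Thus $\hat q\le5/12$ and $n^k_{\rm gamble}\ge(2.56(H-2)^2-145)\ell\ge H^2\ell$. Pinsker's inequality now gives $J_{\rm gamble}(n^k_{\rm gamble})\ge H^2\ell/72$, a contradiction. So every settled episode is optimal. All gaps are below $1$, and by Lemma~\ref{lem:unsettled} there are $K/16$ unsettled episodes with probability only $e^{-\Omega(K)}$.\hfill$\square$

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:G}
The variable $G$ of \eqref{eq:G} satisfies $\PP(G\ge t)\le\exp(-(1-o(1))t)$ as $t\to\infty$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:G}]
Fix $\theta\in[1/2,1)$. The reward part of $J_z(j)$ is half the square of a standard normal variable, and it is independent of the transition part. There are at most $(j+1)^S$ empirical laws $p$ of $j$ transitions, and each has probability at most $e^{-j\KL(p\|P_z)}$. Hence $\E e^{\theta J_z(j)}\le(1-\theta)^{-1/2}(j+1)^S$, and
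\[
\E e^{\theta G_z}\le(1-\theta)^{-1/2}\sum_{j\ge0}(j+1)^{-2}<\infty .
\]
The $G_z$ are independent, so $\E e^{\theta G}<\infty$. Apply Markov's inequality and let $\theta\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:unsettled}
Let $p_{\min}$ be the least positive probability of a state trajectory under any policy. Call an episode \emph{deficient} if its policy reaches, with positive probability, a pair whose current count is below $j$. For any algorithm and any $t\ge2|\Z|(j+1)/p_{\min}$, the probability of at least $t$ deficient episodes is at most $e^{-p_{\min}t/8}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:unsettled}]
Given the past, a deficient episode increases a count below $j$ with probability at least $p_{\min}$. There can be at most $|\Z|(j+1)\le p_{\min}t/2$ such increases. Apply the Chernoff bound to a binomial variable with $\lceil t\rceil$ trials and success probability $p_{\min}$.
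\end{proof}

\begin{lemma}\label{lem:optimism}
If a data set $D$ and a policy $\pi$ satisfy $V^D(s_0)<V^\pi(s_0)$, then $n_z\,i_z(\rho_z,p_z)\ge w$ for some $z\in\Z(\pi)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:optimism}]
Some $z\in\Z(\pi)$ has $\rho_z+p_zV^\pi+c_z/\sqrt{n_z}<r_z+P_zV^\pi$, since otherwise backward induction gives $V^D(s_0)\ge V^\pi(s_0)$. This pair has $0<n_z<\infty$. At the next stage $V^\pi$ takes values in $[0,b]$, where $b=H-h(z)-1$. By the Pinsker and Cauchy--Schwarz inequalities,
\[
\frac{c_z}{\sqrt{n_z}}<|\rho_z-r_z|+b\sqrt{\KL(p_z\|P_z)/2}\le\sqrt{(2\sigma^2+b^2/2)\,i_z(\rho_z,p_z)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:settled}
For all $C,\delta>0$ there is $M$ with the following property. Let $D$ be a finite data set with $I(D)\le C$, let $\pi$ be greedy for $U^D$, and suppose that $n_z\ge M$ for all $z\in\Z(\pi)$. Then
\[
|V^D(s_0)-V^\pi(s_0)|\le\delta\qquad\text{and}\qquad\sum_{z\notin\Z(\pi)}n_z\,i_z(\rho_z,p_z)\ge\kappa(\pi)-\delta .
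\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:settled}]
Suppose not, and take counterexamples $D_j$ with $M\to\infty$. Along a subsequence, $\pi$ is fixed and each count is either bounded or tends to infinity. Let $W\supseteq\Z(\pi)$ be the set of pairs of the second kind, and let $S_W$ be the set of their states. The cost is bounded, so $(\rho_z,p_z)\to(r_z,P_z)$ on $W$. By \eqref{eq:flow}, pairs in $W$ lead only to $S_W$ or to the terminal state, and each state of $S_W\setminus\{s_0\}$ is a possible successor of a pair in $W$.

On $S_W$ we have $-o(1)\le V^{D_j}\le B$, so we may assume that $V^{D_j}\to V^\infty$ there. Then $U^{D_j}(z)\to r_z+P_zV^\infty$ for $z\in W$. Since $\pi$ is greedy, backward induction gives $V^\infty=V^\pi$ at the states that $\pi$ reaches. The first conclusion therefore holds for large $j$, so the second must fail.

Define $D_j'$ by giving each pair in $W$ an infinite count and its true parameters, and by lowering $\rho_z$ by $\eps$ for every other pair. This is a data set. Indeed, both sides of \eqref{eq:flow} are infinite on $S_W\setminus\{s_0\}$, and both are unchanged elsewhere. Outside $W$, the quantities $n_z$ and $n_z(\rho_z-r_z)^2$ are bounded, so the shift adds $O(\eps)$ to the cost, uniformly in $j$. Fix $\eps>0$ so small that $I(D_j')<\kappa(\pi)$ for all large $j$. We obtain a contradiction by showing that $D_j'$ is a trap for $\pi$.

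Backward induction gives $V^{D'_j}\le V^{D_j}+o(1)$ at all states. Hence
\begin{equation}\label{eq:shift}
U^{D'_j}(z)\le U^{D_j}(z)-\eps+o(1)\qquad\text{for every $z\notin W$ with positive count}.
\end{equation}
We now show, by a second backward induction, that $V^{D_j'}(s)\le V^\infty(s)$ for $s\in S_W$ and large $j$. This is clear if $V^\infty(s)=B(s)$. Otherwise the cap at $s$ is inactive in $D_j$ for large $j$. Every pair $z$ at $s$ then has positive count and satisfies $U^{D_j}(z)\le V^\infty(s)+o(1)$. If $z\notin W$, then \eqref{eq:shift} gives $U^{D_j'}(z)<V^\infty(s)$. If $z\in W$, the induction hypothesis gives
\[
U^{D_j'}(z)\le r_z+P_zV^\infty=\lim_jU^{D_j}(z)\le V^\infty(s).
\]
This completes the induction. In particular $V^{D_j'}(s_0)\le V^\infty(s_0)=V^\pi(s_0)$, so $D_j'$ is a trap for $\pi$.
\end{proof}

\begin{thebibliography}{15}

\bibitem[Audibert et~al.(2009)]{ams}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
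Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410(19), 2009.

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Dembo and Zeitouni(1998)]{dz}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[Dupuis and Ellis(1995)]{dupuis}
P.~Dupuis and R.~S. Ellis.
The large deviation principle for a general class of queueing systems, I.
\emph{Transactions of the American Mathematical Society}, 347(8), 1995.

\bibitem[Fan and Glynn(2024)]{fanglynn}
L.~Fan and P.~W. Glynn.
The fragility of optimized bandit algorithms.
\emph{Operations Research}, 2024.

\bibitem[Graves and Lai(1997)]{graveslai}
T.~L. Graves and T.~L. Lai.
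Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
\emph{SIAM Journal on Control and Optimization}, 35(3), 1997.

\bibitem[Khodadadian and Moharrami(2025)]{km}
S.~Khodadadian and M.~Moharrami.
Tail distribution of regret in optimistic reinforcement learning.
arXiv:2511.18247, 2025.

\bibitem[Lee and Oh(2026)]{leeoh}
H.~Lee and M.-h. Oh.
Unified framework of distributional regret in multi-armed bandits and reinforcement learning.
arXiv:2605.05102, 2026.

\bibitem[Nagaev(1969)]{nagaev}
A.~V. Nagaev.
Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II.
\emph{Theory of Probability and Its Applications}, 14, 1969.

\bibitem[Panda and Agrawal(2026)]{panda}
S.~Panda and S.~Agrawal.
Regret tail characterization of optimal bandit algorithms with generic rewards.
arXiv:2604.14876, 2026.

\bibitem[Salomon and Audibert(2011)]{salomon}
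A.~Salomon and J.-Y. Audibert.
Deviations of stochastic bandit regret.
In \emph{Algorithmic Learning Theory}, 2011.

\bibitem[Simchi-Levi et~al.(2023)]{slzz}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu.
Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk.
arXiv:2304.04341, 2023.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz}
M.~Simchowitz and K.~Jamieson.
Non-asymptotic gap-dependent regret bounds for tabular MDPs.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Tirinzoni et~al.(2021)]{tirinzoni}
A.~Tirinzoni, M.~Pirotta, and A.~Lazaric.
A fully problem-dependent regret lower bound for finite-horizon MDPs.
arXiv:2106.13013, 2021.

\bibitem[Wang et~al.(2023)]{wang}
P.-A. Wang, R.-C. Tzeng, and A.~Proutiere.
Best arm identification with fixed budget: A large deviation perspective.
In \emph{Advances in Neural Information Processing Systems}, 2023.

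\end{thebibliography}
\end{document}
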